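\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
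\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bo}{\mathbf{0}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bsi}{\boldsymbol{\sigma}}
\newcommand{\bth}{\boldsymbol{\theta}}

\title{\bf The Optimal Exponent in Multivariate Concentration with
Bounded Size Biased Couplings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that a nonnegative random vector $\bW$ with positive, finite
means can be coupled to each of its size biased versions within a
bounded distance, in the Euclidean or any other monotone norm. We show
that $\bW$ falls in a closed convex set with probability at most
$e^{-I}$, where $I$ is a weighted geodesic distance from the mean to
the set. For joint tails with positive thresholds, this exponent is
asymptotically the best possible when the means and thresholds grow
proportionally, the dimension and the coupling bounds being fixed. This
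sharpens a theorem of Ghosh and I\c{s}lak. Two applications, to means
of different orders and to pattern counts, are included.
\end{abstract}

\section{Introduction}

In this paper we determine how fast, on the exponential scale, the
joint tails of a random vector with bounded size biased couplings must
decay. Let $\bW=(W_1,\dots,W_k)$ have nonnegative coordinates with
means $\mu_i\in(0,\infty)$. Following Goldstein and Rinott \cite{GR},
we say that $\bW^i$ has the $\bW$ size biased distribution in direction
$i$ when
\begin{equation}\label{sb}
\E[W_if(\bW)]=\mu_i\E[f(\bW^i)]
\end{equation}
for every nonnegative measurable $f$.

For $k=1$, Ghosh and Goldstein \cite{GG} discovered that a bounded
coupling of $W$ with its size biased version $W^s$ forces
concentration. Arratia and Baxendale \cite[Theorem 1.3]{AB} then showed
that $W^s\le W+K$ implies
\begin{equation}\label{AB}
\PP(W-\mu\ge t)\le\exp\left(-\frac{\mu}{K}\,h\Big(\frac t\mu\Big)\right),
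\qquad h(u)=(1+u)\log(1+u)-u,
\end{equation}
for $t\ge0$, with a corresponding bound for the lower tail. Multiples
of Poisson variables show that this exponent is optimal. Cook,
Goldstein and Johnson \cite{CGJ} extended (\ref{AB}) to couplings that
are bounded only with a given conditional probability, and applications
to occupancy models are developed in \cite{BGI}.

The multivariate problem was taken up by Ghosh \cite{Gh} for the upper
tail and by Ghosh and I\c{s}lak \cite{GI} for both tails. Assume that
$\|\bW^i-\bW\|_2\le K$ for all $i$, that the variances $\sigma_i^2$ are
positive, and that the moment generating function is finite. Theorem
2.1 of \cite{GI} states that for $\bt\succeq\bo$,
\begin{equation}\label{GI}
\begin{split}
\PP\Big(\frac{\bW-\bmu}{\bsi}\preceq-\bt\Big)
&\le\exp\left(-\frac{\|\bt\|_2^2}{2K_1}\right),\\
\PP\Big(\frac{\bW-\bmu}{\bsi}\succeq\bt\Big)
&\le\exp\left(-\frac{\|\bt\|_2^2}{2(K_1+K_2\|\bt\|_2)}\right).
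\end{split}
\end{equation}
Here quotients and order relations are coordinatewise,
$K_1=2K\|\bmu/\bsi\|_2/\sigma_{(1)}$, $K_2=K/(2\sigma_{(1)})$ and
$\sigma_{(1)}=\min_i\sigma_i$. The best bounds we know of under these
assumptions come from applying the univariate results to linear
combinations of the coordinates. That method improves the constants in
(\ref{GI}), but we will see that it can lose a factor of order $k$ in
the exponent.

We show that the correct exponent is a weighted geodesic distance from
the mean, of the kind Agmon \cite{Ag} used to describe the decay of
eigenfunctions. The tail inequality is nonasymptotic and holds in every
dimension. Its optimality is meant in the sense of large deviations:
for fixed dimension and coupling bounds, we construct one sequence of
vectors with means $n\bmu$ that attains the exponent at all points of
the open positive orthant as $n\to\infty$.

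Section \ref{main} contains the two main theorems and their explicit
forms. Section \ref{proofs} is devoted to the proofs. In Section
\ref{apps} we compare the new bound with the earlier ones, first for
means of different orders and then for patterns in random permutations.

\section{Main results}\label{main}

We first set up the notation. We write $\bx\succ\bo$ when all
coordinates of $\bx$ are positive, and $\be_1,\dots,\be_k$ for the
standard basis. Throughout, $\|\cdot\|$ is a \emph{monotone} norm on
$\R^k$, meaning that $\|\bx\|\le\|\by\|$ whenever $|x_i|\le|y_i|$ for
all $i$. Every $\ell^p$ norm $\|\cdot\|_p$ is monotone. The dual norm
is denoted by $\|\cdot\|_*$.

\begin{definition}
For $\bmu,\bc\succ\bo$, let $\cS(\bmu,\bc)$ be the class of random
vectors $\bW\succeq\bo$ with mean $\bmu$ that admit, for each $i$, a
coupling to a vector $\bW^i$ satisfying (\ref{sb}) and
$\|\bW^i-\bW\|\le c_i$ almost surely.
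\end{definition}

The setting of \cite{GI} is that of the Euclidean norm with
$c_1=\dots=c_k=K$. For $\bx\succ\bo$ put
$$\rho(\bx)=\max_{1\le i\le k}\frac1{c_i}\Big|\log\frac{x_i}{\mu_i}\Big|,$$
and let $\rho=\infty$ elsewhere. The sublevel sets of $\rho$ are the
boxes
$$Q_r=\{\rho\le r\}=\prod_{i=1}^k[\mu_ie^{-c_ir},\mu_ie^{c_ir}],
\qquad r\ge0.$$
For $\bx\succeq\bo$, define
\begin{equation}\label{I}
I(\bx)=\inf_\gamma\int_0^1\rho(\gamma(s))\,\|\gamma'(s)\|\,ds,
\end{equation}
where $\gamma$ runs over the Lipschitz paths from $\bmu$ to $\bx$ with
$\gamma(s)\succ\bo$ for $s<1$. We call the integral the \emph{cost} of
$\gamma$. The straight segment has finite cost, so $I(\bx)<\infty$.
Lastly, let
$$O(\bx)=\{\by\succeq\bo:\ y_i\ge x_i\text{ if }x_i>\mu_i,\ \
y_i\le x_i\text{ if }x_i<\mu_i\}.$$
These sets cover upper tails, lower tails and tails of mixed type.

\begin{theorem}\label{upper}
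Let $\bW\in\cS(\bmu,\bc)$. Then for every closed convex set
$A\subset[0,\infty)^k$,
\begin{equation}\label{convex}
\PP(\bW\in A)\le\exp\Big(-\inf_{\bx\in A}I(\bx)\Big).
\end{equation}
In particular,
\begin{equation}\label{orthant}
\PP(\bW\in O(\bx))\le e^{-I(\bx)}\qquad\text{for all }\bx\succeq\bo.
\end{equation}
Moreover, the moment generating function of $\bW$ is finite everywhere,
and
\begin{equation}\label{mgf}
\log\E[e^{\bth\cdot\bW}]\le\sup_{\bx\succeq\bo}\{\bth\cdot\bx-I(\bx)\}
\qquad\text{for all }\bth\in\R^k.
\end{equation}
\end{theorem}

Replacing $\bmu$ and $\bx$ by $n\bmu$ and $n\bx$ multiplies (\ref{I})
by $n$. So $\PP(\bW/n\in O(\bx))\le e^{-nI(\bx)}$ for all
$\bW\in\cS(n\bmu,\bc)$, where $I$ and $O$ are still defined from
$\bmu$. Our second theorem says that $I$ cannot be increased in this
inequality at any point $\bx\succ\bo$.

\begin{theorem}\label{sharp}
Fix $k$, a monotone norm, and $\bmu,\bc\succ\bo$. There are bounded
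random vectors $\bW_n\in\cS(n\bmu,\bc)$ with positive coordinate
variances, defined for all large $n$, such that for every open set
$G\subset(0,\infty)^k$,
\begin{equation}\label{ldp}
\liminf_{n\to\infty}\frac1n\log\PP(\bW_n/n\in G)\ge-\inf_{\bx\in G}I(\bx).
\end{equation}
Consequently, for every $\bx\succ\bo$,
\begin{equation}\label{exact}
\lim_{n\to\infty}\frac1n\log\sup_{\bW\in\cS(n\bmu,\bc)}
\PP(\bW/n\in O(\bx))=-I(\bx).
\end{equation}
The event in (\ref{exact}) may be replaced by $\{\bW\succeq n\bx\}$ if
$\bx\succeq\bmu$, and by $\{\bW\preceq n\bx\}$ if
$\bo\prec\bx\preceq\bmu$.
\end{theorem}

One does not need to find geodesics in order to use Theorem
\ref{upper}. Let $\psi_r(\bx)$ be the point obtained by truncating each
coordinate of $\bx$ to the corresponding side of $Q_r$, and set
$$D(\bx)=\int_0^\infty\|\bx-\psi_r(\bx)\|\,dr,\qquad
\bH(\bx)=\Big(\frac{\mu_i}{c_i}\,h\Big(\frac{x_i}{\mu_i}-1\Big)\Big)_{1\le i\le k},$$
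where $h(-1)=1$.

\begin{proposition}\label{explicit}
For every $\bx\succeq\bo$,
$$\|\bH(\bx)\|\le D(\bx)\le I(\bx)\le e\,D(\bx).$$
We have $I(\bx)=\|\bH(\bx)\|$ if the norm is $\|\cdot\|_1$. The same is
true for any monotone norm if the $c_i$ are equal and the ratios
$x_i/\mu_i$ take at most one value other than $1$.
\end{proposition}

Thus the joint exponent is at least the norm of the vector of Poisson
exponents appearing in (\ref{AB}), and the single integral $D$
determines it within a factor $e$ in every dimension. In the Euclidean
case we obtain the following.

\begin{corollary}\label{l2}
Let $\bW\succeq\bo$ have mean $\bmu\succ\bo$ and size biased couplings
with $\|\bW^i-\bW\|_2\le K$ for all $i$, where $K>0$. Then for
$\bt\succeq\bo$,
\begin{equation}\label{l2bound}
\PP(\bW-\bmu\succeq\bt)\le
\exp\left(-\frac1K\Big(\sum_{i=1}^k\mu_i^2\,h(t_i/\mu_i)^2\Big)^{1/2}\right).
\end{equation}
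For $\bo\preceq\bt\preceq\bmu$, the same bound with $h(-t_i/\mu_i)$
holds for $\PP(\bW-\bmu\preceq-\bt)$. If all variances are positive,
then for $\bt\succeq\bo$ and $K_1,K_2$ as in (\ref{GI}),
\begin{equation}\label{standard}
\begin{split}
\PP\Big(\frac{\bW-\bmu}{\bsi}\preceq-\bt\Big)
&\le\exp\left(-\frac{\|\bt\|_2^2}{K_1}\right),\\
\PP\Big(\frac{\bW-\bmu}{\bsi}\succeq\bt\Big)
&\le\exp\left(-\frac{\|\bt\|_2^2}{K_1+\frac43K_2\|\bt\|_2}\right).
\end{split}
\end{equation}
\end{corollary}

So Theorem \ref{upper} contains (\ref{GI}), and (\ref{l2bound}) has the
$t\log t$ growth of the exponent asked for in \cite[Remark 2.4]{GI}.
With the $\ell^1$ norm the univariate exponents simply add.

\begin{corollary}\label{l1}
Let $\bW\in\cS(\bmu,\bc)$ for the norm $\|\cdot\|_1$. Then for all
$\bx\succeq\bo$ and $\bth\in\R^k$,
$$\PP(\bW\in O(\bx))\le e^{-\|\bH(\bx)\|_1}\quad\text{and}\quad
\log\E[e^{\bth\cdot\bW}]\le\sum_{i=1}^k\frac{\mu_i}{c_i}(e^{c_i\theta_i}-1).$$
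The second bound is an equality when the $W_i/c_i$ are independent
Poisson variables.
\end{corollary}

\begin{remark}
Chen and Wang \cite[Theorems 5.1 and 5.2]{CW} obtain the two bounds of
Corollary \ref{l1}, with $c_i=1$, from a different hypothesis. They
assume a modified logarithmic Sobolev inequality on $\mathbb{N}^k$,
which holds for ultra log-concave laws.
\end{remark}

\begin{remark}
For $k=1$, (\ref{orthant}) is Theorem 1.3 of \cite{AB}, and we claim
nothing new. The product bounds of \cite{AB} gain a further polynomial
factor in the upper tail. Theorem \ref{sharp} does not address such
factors. Nor does it exclude better bounds that use more information
about the coupling, as in \cite[Theorem 3.4]{CGJ}.
\end{remark}

\begin{remark}
In contrast to the univariate case, the vectors $\bW_n$ in Theorem
\ref{sharp} cannot in general be partial sums of i.i.d.\ vectors. Take
the Euclidean norm, $k=2$ and $\bmu=\bc=(1,1)$. Proposition
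\ref{explicit} and the straight path show that, as $s\to0$,
$I(\bmu+s\bu)/s^2$ tends to $1/2$ for $\bu=\be_1,\be_2$ and to
$1/\sqrt2$ for $\bu=\be_1\pm\be_2$. These values violate the
parallelogram law, so $I$ is not smooth at $\bmu$. On the other hand,
the Cram\'er rate function of a nondegenerate law with finite moment
generating function is smooth near the mean.
\end{remark}

\section{Proofs}\label{proofs}

We record three properties of $I$. First, $I(\bmu)=0$, and appending a
segment to a path gives
\begin{equation}\label{lip}
|I(\bx)-I(\by)|\le r\|\bx-\by\|\qquad\text{for }\bx,\by\in Q_r.
\end{equation}
In particular $I$ is continuous on $(0,\infty)^k$. Second, let
$\bx\succeq\bo$ and $\bx(s)=\bmu+s(\bx-\bmu)$. Since $\rho(\bx(s))$ is
integrable on $[0,1)$, the cost of the segment from $\bx(s)$ to $\bx$
tends to zero as $s\uparrow1$, and so
\begin{equation}\label{bdry}
I(\bx)\le\liminf_{s\uparrow1}I(\bx(s)).
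\end{equation}
Third,
\begin{equation}\label{mono}
I(\by)\ge I(\bx)\qquad\text{for }\by\in O(\bx).
\end{equation}
Indeed, take a path from $\bmu$ to $\by$ and truncate its $i$th
coordinate to the interval with endpoints $\mu_i$ and $x_i$, for each
$i$. The new path ends at $\bx$, and neither $\rho(\gamma)$ nor
$\|\gamma'\|$ has increased.

\medskip

\noindent\textbf{Proof of Theorem \ref{upper}.} We obtain finiteness of
the moment generating function as in \cite{AB}. By monotonicity of the
norm, $|W^i_i-W_i|\le b_i:=c_i/\|\be_i\|$. Hence for $u>0$,
\begin{equation}\label{recursion}
u\,\PP(W_i\ge u)\le\mu_i\PP(W_i^i\ge u)\le\mu_i\PP(W_i\ge u-b_i).
\end{equation}
Iterating shows that the tail of $W_i$ decays faster than every
exponential. By H\"older's inequality,
$\Lambda(\bth)=\log\E[e^{\bth\cdot\bW}]$ is finite on $\R^k$. It is
therefore smooth and convex. By (\ref{sb}),
$$\partial_i\Lambda(\bth)=\mu_i\frac{\E[e^{\bth\cdot\bW^i}]}{\E[e^{\bth\cdot\bW}]},$$
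and since $|\bth\cdot(\bW^i-\bW)|\le c_i\|\bth\|_*$, we get
\begin{equation}\label{grad}
\nabla\Lambda(\bth)\in Q_{\|\bth\|_*}\qquad\text{for all }\bth\in\R^k.
\end{equation}
In \cite{GI}, estimates of this type are used along the ray from $\bo$
to $\bth$. We pass instead to the Legendre transform
$$J(\bx)=\sup_{\bth\in\R^k}\{\bth\cdot\bx-\Lambda(\bth)\},$$
which is convex, nonnegative and zero at $\bmu$. We will show that
$J\ge I$ by following a discrete path of steepest descent of $J$.
Comparing functions through their slopes is a familiar idea in
variational analysis; see for example \cite{Ek,PSV}.

We claim that for every $\bx\in\R^k$ and $r>0$ there is a point
$\by\in Q_r$ with
\begin{equation}\label{descent}
J(\bx)\ge J(\by)+r\|\bx-\by\|.
\end{equation}
Let $\bth$ maximize $\bth\cdot\bx-\Lambda(\bth)$ over the ball
$\|\bth\|_*\le r$, and put $\by=\nabla\Lambda(\bth)$. Then $\by\in Q_r$
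by (\ref{grad}), and $J(\by)=\bth\cdot\by-\Lambda(\bth)$ by convexity
of $\Lambda$. The first order condition at the maximum says that
$(\bth'-\bth)\cdot(\bx-\by)\le0$ for all $\bth'$ in the ball, that is,
$\bth\cdot(\bx-\by)=r\|\bx-\by\|$. Therefore
$$J(\bx)\ge\bth\cdot\bx-\Lambda(\bth)=J(\by)+r\|\bx-\by\|,$$
which proves the claim.

Now let $\bx\succ\bo$ with $J(\bx)<\infty$, and fix $r>\rho(\bx)$ and
$q\in(0,1)$. Start from $\bx_0=\bx$ and apply (\ref{descent}) with the
radii $rq,rq^2,\dots$ in turn. This gives points $\bx_j\in Q_{rq^j}$
such that
$$J(\bx_j)-J(\bx_{j+1})\ge rq^{j+1}\|\bx_j-\bx_{j+1}\|
\ge q\,\big(I(\bx_j)-I(\bx_{j+1})\big),$$
where the second inequality is (\ref{lip}) in the box $Q_{rq^j}$.
Summing, we obtain $J(\bx)\ge q(I(\bx)-I(\bx_j))$ for every $j$. Since
$\bx_j\to\bmu$, we have $I(\bx_j)\to0$, and letting $q\uparrow1$ gives
$J(\bx)\ge I(\bx)$. For a general $\bx\succeq\bo$ and $s<1$, convexity
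gives $J(\bx)\ge J(\bx(s))\ge I(\bx(s))$. By (\ref{bdry}), $J\ge I$ on
all of $[0,\infty)^k$.

To prove (\ref{convex}), suppose that $\PP(\bW\in A)>0$ and let
$\bx=\E[\bW\mid\bW\in A]$, which lies in $A$. Jensen's inequality gives
$e^{\Lambda(\bth)}\ge\PP(\bW\in A)e^{\bth\cdot\bx}$ for all $\bth$, so
$$\PP(\bW\in A)\le e^{-J(\bx)}\le e^{-I(\bx)}.$$
Inequality (\ref{orthant}) now follows from (\ref{mono}). Finally, with
$\by=\nabla\Lambda(\bth)$ we have
$\Lambda(\bth)=\bth\cdot\by-J(\by)\le\bth\cdot\by-I(\by)$, which gives
(\ref{mgf}). \hfill$\square$

\begin{remark}
The proof extends to unbounded couplings of the type introduced in
\cite{CGJ}. Let $B_i=\{\|\bW^i-\bW\|\le c_i\}$, and assume only that
$\PP(B_i\mid\bW^i)\ge p$ and $\PP(B_i\mid\bW)\ge p$ almost surely for
all $i$, where $p\in(0,1]$. Then the last term of (\ref{recursion})
gains a factor $1/p$, and restricting expectations to $B_i$ gives
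$$p\,e^{-c_i\|\bth\|_*}\le\partial_i\Lambda(\bth)/\mu_i\le p^{-1}e^{c_i\|\bth\|_*}.$$
So (\ref{grad}) holds for the sublevel sets of
$\rho_p(\bx)=\max_ic_i^{-1}(|\log(x_i/\mu_i)|+\log p)_+$. Define $I$
from $\rho_p$ in place of $\rho$. The points $\bx_j$ now approach the
box $\{\rho_p=0\}$, on which this $I$ vanishes, and the conclusions of
Theorem \ref{upper} follow as before.
\end{remark}

\noindent\textbf{Proof of Proposition \ref{explicit}.} Let
$d_i(r)=|x_i-\psi_r(\bx)_i|$ and $d(r)=\|\bx-\psi_r(\bx)\|$. By
monotonicity, $d(r)$ is the norm of the vector $(d_i(r))_i$ and also
the distance from $\bx$ to $Q_r$. We have
$d_i(r)=(x_i-\mu_ie^{c_ir})_+$ if $x_i\ge\mu_i$, and
$d_i(r)=(\mu_ie^{-c_ir}-x_i)_+$ otherwise. In both cases
$$\int_0^\infty d_i(r)\,dr
=\frac1{c_i}\Big(x_i\log\frac{x_i}{\mu_i}-x_i+\mu_i\Big)=H_i(\bx),$$
so $\|\bH(\bx)\|\le D(\bx)$ by the triangle inequality. After its last
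visit to $Q_r$, a path from $\bmu$ to $\bx$ has length at least $d(r)$.
Its cost is therefore
$$\int_0^\infty\!\!\int_0^1\mathbf{1}\{\rho(\gamma(s))>r\}\|\gamma'(s)\|\,ds\,dr
\ge\int_0^\infty d(r)\,dr,$$
which gives $D\le I$.

For the upper bounds on $I$ we may assume that $\bx\succ\bo$, by
(\ref{bdry}) and the inequality $D(\bx(s))\le D(\bx)$. For $u\in[0,1]$
and $j\in\mathbb{Z}$, let $r_j=e^{j+u}$ and $\by_j=\psi_{r_j}(\bx)$.
Then $\by_j=\bx$ for large $j$, and $\by_j\to\bmu$ as $j\to-\infty$.
Each coordinate of $\by_{j+1}$ lies between those of $\by_j$ and $\bx$,
so $\|\by_{j+1}-\by_j\|\le d(r_j)$. By (\ref{lip}),
$$I(\bx)\le\sum_{j\in\mathbb{Z}}r_{j+1}d(r_j)
=e\sum_{j\in\mathbb{Z}}e^{j+u}d(e^{j+u}).$$
Integrating over $u\in[0,1]$ gives $I\le eD$.

It remains to treat the two cases of equality. In the first,
$d=\sum_id_i$. In the second, the vectors $(d_i(r))_i$ are nonnegative
multiples of one fixed vector. Either way $D(\bx)=\|\bH(\bx)\|$, and
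the path $r\mapsto\psi_r(\bx)$, $0\le r\le\rho(\bx)$, has speed
$-d'(r)$. As $\rho(\psi_r(\bx))=r$ along this path, its cost is
$-\int_0^{\rho(\bx)}r\,d'(r)\,dr=D(\bx)$. \hfill$\square$

\medskip

\noindent\textbf{Proof of Corollaries \ref{l2} and \ref{l1}.}
Inequality (\ref{l2bound}), its lower tail version and the first bound
of Corollary \ref{l1} follow from (\ref{orthant}) and $I\ge\|\bH\|$.
The second bound of Corollary \ref{l1} follows from (\ref{mgf}), where
the supremum is attained at $x_i=\mu_ie^{c_i\theta_i}$. In the Poisson
case one can take $\bW^i=\bW+c_i\be_i$, and equality is immediate.

For (\ref{standard}) we use the standard estimates
\begin{equation}\label{h}
\frac{u^2}{2(1+u/3)}\le h(u)\le\frac{u^2}2\quad(u\ge0),\qquad
h(u)\ge\frac{u^2}2\quad(-1\le u\le0).
\end{equation}
Put $a_i=\mu_ih(\sigma_it_i/\mu_i)$. By (\ref{h}) and the
Cauchy--Schwarz inequality,
$$\sigma_{(1)}\|\bt\|_2^2\le\sum_i\sigma_it_i^2
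\le2\sum_ia_i\Big(\frac{\mu_i}{\sigma_i}+\frac{t_i}3\Big)
\le2\|\mathbf{a}\|_2\Big(\Big\|\frac{\bmu}{\bsi}\Big\|_2+\frac{\|\bt\|_2}3\Big).$$
Thus $\|\mathbf{a}\|_2/K\ge\|\bt\|_2^2/(K_1+\frac43K_2\|\bt\|_2)$, which
gives the upper tail. The lower tail event is empty unless
$\sigma_it_i\le\mu_i$ for all $i$. In that case the same computation
applies to $a_i=\mu_ih(-\sigma_it_i/\mu_i)$, without the terms $t_i/3$.
\hfill$\square$

\medskip

We turn to Theorem \ref{sharp}. The vectors $\bW_n$ will come from
densities proportional to $e^{-nV}$, where $V$ is a convex function
that is not much larger than $I$. Moving such a density by a vector
field $\bv/n$ multiplies it, to first order, by $e^{\bv\cdot\nabla V}$.
This is size biasing in direction $i$ if
$\bv\cdot\nabla V=\log(x_i/\mu_i)$. The first lemma below constructs
$V$ and $\bv$. The second is used to remove the error of the first
order approximation.

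\begin{lemma}\label{potential}
Let $F\subset(0,\infty)^k$ be finite and nonempty, and let $\eps>0$.
There are a number $R>\max_F\rho$ and a convex function
$V:\R^k\to[0,\infty)$ with Lipschitz gradient, vanishing exactly at
$\bmu$, such that the following hold.
\begin{itemize}
\item[i.] $V(\bx)\le(1+\eps)^3(I(\bx)+\eps)$ for $\bx\in F$.
\item[ii.] For each $i$ there is a Lipschitz map $\bv^i:\R^k\to\R^k$
such that, for all $\bx\in\R^k$,
$$\|\bv^i(\bx)\|\le\frac{c_i}{1+\eps}\quad\text{and}\quad
\bv^i(\bx)\cdot\nabla V(\bx)=\ell_i(\bx):=\log\frac{\psi_R(\bx)_i}{\mu_i}.$$
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Step 1: a convex discretization of $I$.} For each $\bx\in F$
choose a path from $\bmu$ to $\bx$ of cost at most $I(\bx)+\eps/2$.
Choose $\delta>0$ so that all these paths have length at most
$\eps/(2\delta)$, and then an integer $N$ with
$R:=N\delta>\max_F\rho$. For $\bx\in\R^k$ define
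$$U(\bx)=\min\Big\{\sum_{j=1}^Nj\delta\,\|\by_j-\by_{j-1}\|:\
\by_j\in Q_{j\delta}\text{ for }0\le j<N,\ \by_N=\bx\Big\}.$$
The sum is jointly convex in $\by_0,\dots,\by_N$ and the boxes are
compact and convex, so $U$ is convex. It is also $R$-Lipschitz. Since
$Q_0=\{\bmu\}$, we have
\begin{equation}\label{cone}
U(\bmu)=0\quad\text{and}\quad U(\bx)\ge\delta\|\bx-\bmu\|.
\end{equation}

Let $\bx\in F$, let $\gamma$ be its chosen path, and let $s_j$ be the
last time at which $\gamma$ is in $Q_{j\delta}$. Then
$s_0\le\dots\le s_N=1$, and $\rho(\gamma)>(j-1)\delta$ on
$(s_{j-1},s_j]$. Taking $\by_j=\gamma(s_j)$ gives
\begin{equation}\label{UI}
U(\bx)\le\int_0^1(\rho(\gamma(s))+\delta)\|\gamma'(s)\|\,ds\le I(\bx)+\eps.
\end{equation}

The functions $\ell_i$ are bounded and Lipschitz on $\R^k$, and hence
so is $\bar\rho:=\min(\rho,R)=\max_i|\ell_i|/c_i$. Writing $\partial U$
for the subdifferential, we claim that
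\begin{equation}\label{slope}
\|\bth\|_*\ge\bar\rho(\bx)\qquad\text{for all }\bx\in\R^k,\ \bth\in\partial U(\bx).
\end{equation}
We may assume that $\bx\ne\bmu$. Choose $j\in\{0,\dots,N-1\}$ with
$j\delta<\bar\rho(\bx)\le(j+1)\delta$, and let $\by_0,\dots,\by_N$ be a
minimizing chain for $U(\bx)$. Then $\by_j\ne\bx$, because
$\bx\notin Q_{j\delta}$. The chain
$\by_0,\dots,\by_j,\by_j,\dots,\by_j$ is admissible for $U(\by_j)$, so
$$\bth\cdot(\bx-\by_j)\ge U(\bx)-U(\by_j)
\ge\sum_{l=j+1}^Nl\delta\,\|\by_l-\by_{l-1}\|
\ge(j+1)\delta\,\|\bx-\by_j\|.$$
This proves (\ref{slope}).

\emph{Step 2: smoothing.} Let $L$ be a Lipschitz constant of $\bar\rho$
with respect to $\|\cdot\|_*$. Fix $\lambda>0$ so small that
$L\lambda\le\eps$ and $2\lambda\|\be_i\|\le c_i\mu_i$ for all $i$, and
let
$$U_\lambda(\bx)=\min_{\by\in\R^k}\Big\{U(\by)+\frac{\|\bx-\by\|_2^2}{2\lambda}\Big\}$$
be the Moreau envelope of $U$. We use the following standard facts
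\cite{Mo}. The function $U_\lambda$ is convex, its gradient
$\bg=\nabla U_\lambda$ exists and is Lipschitz, and $\bg(\bx)$ is the
unique $\bth$ with $\bth\in\partial U(\bx-\lambda\bth)$.

Clearly $0\le U_\lambda\le U$, and $U_\lambda$ vanishes exactly at
$\bmu$. Since $U$ is Lipschitz, $\bg$ is bounded. By (\ref{cone}),
$\partial U(\bmu)$ contains a neighborhood of $\bo$, so
\begin{equation}\label{near}
\bg(\bx)=(\bx-\bmu)/\lambda\qquad\text{for }\bx\text{ near }\bmu.
\end{equation}
Finally, (\ref{slope}) at the point $\bx-\lambda\bg(\bx)$ gives
\begin{equation}\label{slope2}
\bar\rho(\bx)\le\bar\rho(\bx-\lambda\bg(\bx))+L\lambda\|\bg(\bx)\|_*
\le(1+\eps)\|\bg(\bx)\|_*.
\end{equation}
Set $V=(1+\eps)^3U_\lambda$. Part (i) follows from (\ref{UI}).

\emph{Step 3: the vector fields.} There is a smooth map
$\bw:\R^k\setminus\{\bo\}\to\R^k$ with
$$\bw(\bth)\cdot\bth=1\quad\text{and}\quad
\|\bw(\bth)\|\le\frac{1+\eps}{\|\bth\|_*}.$$
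Indeed, near a given $\bth_0\ne\bo$ one can take $\bu/(\bu\cdot\bth)$,
where $\|\bu\|=1$ and $\bu\cdot\bth_0=\|\bth_0\|_*$. Both conditions
are preserved by convex combinations, so a partition of unity gives
$\bw$.

Fix $i$. For $\bx\ne\bmu$ we have $\bg(\bx)\ne\bo$ by (\ref{slope2}),
and we put $\mathbf{a}(\bx)=\ell_i(\bx)\bw(\bg(\bx))$. Then
$\mathbf{a}\cdot\bg=\ell_i$. Since $|\ell_i|\le c_i\bar\rho$,
(\ref{slope2}) gives $\|\mathbf{a}\|\le(1+\eps)^2c_i$. Outside any
neighborhood of $\bmu$, the values of $\bg$ lie in a compact subset of
$\R^k\setminus\{\bo\}$, so $\mathbf{a}$ is Lipschitz there.

On a small open ball $B$ around $\bmu$ we use instead
$$\mathbf{b}(\bx)=\lambda\,\frac{\log(x_i/\mu_i)}{x_i-\mu_i}\,\be_i,$$
where the quotient is read as $1/\mu_i$ at $x_i=\mu_i$. If $B$ is small
enough, then on $B$ the field $\mathbf{b}$ is smooth,
$\|\mathbf{b}\|\le2\lambda\|\be_i\|/\mu_i\le c_i$, and
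$\mathbf{b}\cdot\bg=\ell_i$ by (\ref{near}). Let $\chi:\R^k\to[0,1]$ be
smooth, compactly supported in $B$, and equal to $1$ near $\bmu$. Then
$$\bv^i=(1+\eps)^{-3}\big(\chi\mathbf{b}+(1-\chi)\mathbf{a}\big)$$
satisfies (ii).
\end{proof}

For the second lemma we need two known results. Write $A^s$ for the set
of points at Euclidean distance at most $s$ from $A$. The first result
is the isoperimetric inequality of Kannan, Lov\'asz and Simonovits
\cite{KLS} and Bobkov \cite{Bo}. There is a universal constant $C_0$
such that, if $\bX$ has law $\nu$ with a log-concave density on $\R^k$
and $\tau^2=\E\|\bX-\E\bX\|_2^2$, then
\begin{equation}\label{cheeger}
\liminf_{s\downarrow0}\frac{\nu(A^s)-\nu(A)}s
\ge\frac{\min\{\nu(A),1-\nu(A)\}}{C_0\tau}
\end{equation}
for all Borel sets $A$. The second is Strassen's theorem \cite{St}: if
two laws on $\R^k$ satisfy $\nu'(A)\le\nu(A^s)$ for all closed $A$,
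then they have a coupling at Euclidean distance at most $s$ almost
surely. A bound related to the next one, for log-Lipschitz
perturbations of strongly log-concave laws, can be found in \cite{KMP}.

\begin{lemma}\label{correct}
Let $\bX$ have a log-concave density $p$ on $\R^k$, and let $\tau$ be
as above. Let $\bZ$ have density proportional to $pe^{\phi}$, where
$|\phi|\le\alpha$ almost everywhere. Then $\bX$ and $\bZ$ can be
coupled so that $\|\bZ-\bX\|_2\le2C_0\tau\alpha$ almost surely.
\end{lemma}

\begin{proof}
Let $\nu,\nu'$ be the laws of $\bX,\bZ$, let $s_0=2C_0\tau\alpha$, and
let $A$ be closed. By Strassen's theorem it suffices to show that
$\nu'(A)\le\nu(A^{s_0})$. This is clear if $\nu(A)=0$ or
$\nu(A^{s_0})=1$. Otherwise, put $\omega(u)=\log(u/(1-u))$. The
function $s\mapsto\omega(\nu(A^s))$ is finite and nondecreasing on
$[0,s_0]$. By (\ref{cheeger}) applied to $A^s$, its derivative is at
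least $1/(C_0\tau)$ almost everywhere. Hence
$$\omega(\nu(A^{s_0}))\ge\omega(\nu(A))+2\alpha
\ge\log\frac{\int_Ape^\phi}{\int_{A^c}pe^\phi}=\omega(\nu'(A)).\qedhere$$
\end{proof}

\noindent\textbf{Proof of Theorem \ref{sharp}.} We first fix $F$ and
$\eps$, and take $R,V,\bv^i$ from Lemma \ref{potential}. Since $V$ is
convex, nonnegative and vanishes only at $\bmu$, it grows at least
linearly at infinity. So $z_n=\int e^{-nV}\le z_1<\infty$, and we let
$\bX_n$ have the log-concave density $p_n=e^{-nV}/z_n$. We have
\begin{equation}\label{laplace}
\E\|\bX_n-\bmu\|_2^2\to0.
\end{equation}
To see this, let $\eta>0$ and choose $a>0$ with $V(\bx)\ge2a$ for
$\|\bx-\bmu\|_2\ge\eta$. Since
$z_n\ge e^{-na}\mathrm{vol}\{V\le a\}$, the left side of
(\ref{laplace}) is at most
$$\eta^2+\frac{e^{na-2(n-1)a}}{\mathrm{vol}\{V\le a\}}
\int\|\bx-\bmu\|_2^2\,e^{-V(\bx)}d\bx=\eta^2+o(1).$$

Define $\Phi_n:\R^k\to(0,\infty)^k$ by
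$$\Phi_n(\bx)_j=n\beta_{n,j}\,\psi_R(\bx)_j,\qquad
\beta_{n,j}=\frac{\mu_j}{\E[\psi_R(\bX_n)_j]},$$
and put $\bW_n=\Phi_n(\bX_n)$. This vector is bounded and has mean
$n\bmu$. Its coordinate variances are positive because $p_n>0$
everywhere. By (\ref{laplace}), $\beta_{n,j}\to1$. As the norm is
monotone, $\Phi_n$ is Lipschitz with constant
$n\max_j\beta_{n,j}=n(1+o(1))$.

We next construct the couplings. Fix $i$, and let $\bY_n$ have density
proportional to $e^{\ell_i}p_n$. The $i$th coordinate of $\Phi_n$ is a
constant multiple of $e^{\ell_i}$, so $\Phi_n(\bY_n)$ has the $\bW_n$
size biased distribution in direction $i$. Let
$$T_n(\bx)=\bx+\bv^i(\bx)/n.$$
Once $n$ exceeds the Lipschitz constant of $\bv^i$, the contraction
principle shows that $T_n$ is a bi-Lipschitz bijection of $\R^k$. By
the change of variables formula, $\bZ_n=T_n^{-1}(\bY_n)$ has density
proportional to
$$\exp\big(\ell_i(T_n(\bx))-nV(T_n(\bx))\big)\,|\det T_n'(\bx)|.$$
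The maps $\ell_i$, $\nabla V$ and $\bv^i$ are Lipschitz, and $\bv^i$ is
bounded. Therefore, uniformly over almost all $\bx\in\R^k$,
\begin{align*}
\ell_i(T_n(\bx))&=\ell_i(\bx)+O(1/n),\\
nV(T_n(\bx))&=nV(\bx)+\bv^i(\bx)\cdot\nabla V(\bx)+O(1/n),\\
\log|\det T_n'(\bx)|&=O(1/n).
\end{align*}
Since $\bv^i\cdot\nabla V=\ell_i$, the density of $\bZ_n$ is
proportional to $p_ne^{\phi_n}$ with $\|\phi_n\|_{L^\infty}=O(1/n)$. By
Lemma \ref{correct}, (\ref{laplace}) and the equivalence of norms on
$\R^k$, there are constants $\eta_n\to0$ and couplings with
$\|\bZ_n-\bX_n\|\le\eta_n/n$ almost surely. Under these couplings,
$\bW_n^i=\Phi_n(T_n(\bZ_n))$ has the required size biased law, and
$$\|\bW_n^i-\bW_n\|\le\Big(\frac{c_i}{1+\eps}+\eta_n\Big)\max_j\beta_{n,j}\le c_i$$
for all large $n$. Thus $\bW_n\in\cS(n\bmu,\bc)$ for all large $n$.

Now let $\bx\in F$ and let $G$ be an open set containing $\bx$. Let $B$
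be a closed ball around $\bx$ contained in $G\cap Q_R$. For large $n$,
$\bX_n\in B$ implies $\bW_n/n\in G$, and so
$$\PP(\bW_n/n\in G)\ge z_1^{-1}\,\mathrm{vol}(B)\exp\Big(-n\max_BV\Big).$$
Shrinking $B$, we find that
\begin{equation}\label{finite}
\liminf_{n\to\infty}\frac1n\log\PP(\bW_n/n\in G)
\ge-V(\bx)\ge-(1+\eps)^3(I(\bx)+\eps).
\end{equation}

To obtain a single sequence, enumerate the rational points of
$(0,\infty)^k$ as $\bx_1,\bx_2,\dots$. For each $j\ge1$, carry out the
construction with $F=\{\bx_1,\dots,\bx_j\}$ and with $\eps$ so small
that $(1+\eps)^3(I+\eps)<I+1/j$ on $F$. By (\ref{finite}) there are
integers $n_1<n_2<\cdots$ such that, for $n\ge n_j$, the $j$th
construction gives a member of $\cS(n\bmu,\bc)$ with
$$\PP(\|\bW_n/n-\bx_l\|<1/j)\ge e^{-n(I(\bx_l)+1/j)}\qquad\text{for all }l\le j.$$
Use the $j$th construction for $n_j\le n<n_{j+1}$. The left side of
(\ref{ldp}) is then at least $-I(\bx_l)$ for every $\bx_l\in G$, and
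(\ref{ldp}) follows from the continuity of $I$.

Finally, the upper bound in (\ref{exact}) comes from (\ref{orthant}).
For the lower bound, apply (\ref{ldp}) to the interior of $O(\bx)$. The
closure of this set contains $\bx$, and $I$ is continuous at $\bx$. The
same argument applies to $\{\by:\by\succeq\bx\}$ and
$\{\by:\bo\preceq\by\preceq\bx\}$, which are subsets of $O(\bx)$ in the
two cases stated. \hfill$\square$

\section{Two applications}\label{apps}

We close with two comparisons. The first shows that Theorem \ref{upper}
goes beyond what the univariate bound gives for linear combinations.
The second shows the effect of choosing the norm to suit the coupling.

\subsection{Means of different orders}

Suppose that $\|\bW^i-\bW\|_2\le K$ for all $i$, and let
$\bth\succeq\bo$ be nonzero. Choose an independent index $i$ with
probability proportional to $\theta_i\mu_i$. By (\ref{sb}),
$\bth\cdot\bW^i$ is then a size biased version of $\bth\cdot\bW$, and
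the two differ by at most $K\|\bth\|_2$. So for $\bt\succeq\bo$,
(\ref{AB}) gives $\PP(\bW-\bmu\succeq\bt)\le e^{-I_{\rm lin}(\bt)}$,
where
$$I_{\rm lin}(\bt)=\sup_{\bth\succeq\bo,\,\bth\ne\bo}
\frac{\bth\cdot\bmu}{K\|\bth\|_2}\,h\Big(\frac{\bth\cdot\bt}{\bth\cdot\bmu}\Big).$$
When the variances are positive, the choice $\theta_i=t_i/\sigma_i^2$,
together with (\ref{h}) and the Cauchy--Schwarz inequality, shows that
$$I_{\rm lin}(\bt)\ge\frac{\|\bt/\bsi\|_2^2}{K_1+\frac43K_2\|\bt/\bsi\|_2}.$$
This method therefore already yields the upper tail in
(\ref{standard}), and is at least as strong as the upper tail in
(\ref{GI}). It can still be far from optimal.

\begin{proposition}
Take the Euclidean norm, $c_i=K=1$, $\mu_i=4^in$ and $t_i=2^in$ for
$i=1,\dots,k$, where $n>0$. Then
$$I_{\rm lin}(\bt)\le\frac{3n}2\qquad\text{and}\qquad
I(\bmu+\bt)\ge\frac{kn}{12}.$$
\end{proposition}

\begin{proof}
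For $\bth\succeq\bo$,
$$\Big(\sum_i2^i\theta_i\Big)^2
=\sum_i2^i\theta_i\Big(2^i\theta_i+2\sum_{j<i}2^j\theta_j\Big)
\le3\|\bth\|_2\sum_i4^i\theta_i.$$
Since $h(u)\le u^2/2$ for $u\ge0$, the first bound follows. For the
second, substitute $u=e^r-1$ in the definition of $D$. On the interval
$2^{-i-1}\le u\le2^{-i}$, bound the norm from below by its $i$th
coordinate. This gives
$$I(\bmu+\bt)\ge D(\bmu+\bt)
\ge n\sum_{i=1}^k\int_{2^{-i-1}}^{2^{-i}}\frac{2^i-4^iu}{1+u}\,du
\ge nk\cdot\frac23\cdot\frac18.\qedhere$$
\end{proof}

\subsection{Counting patterns}

Let $\pi$ be a uniformly random permutation of $\{1,\dots,n\}$, and let
$\tau_1,\dots,\tau_k$ be distinct permutations of $\{1,\dots,m\}$,
where $3\le m\le n$. A \emph{window} is one of the $n$ sequences of $m$
cyclically consecutive positions. Let $W_i$ be the number of windows in
which the values of $\pi$ have the relative order $\tau_i$, so that
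$\mu_i=n/m!$.

\begin{proposition}
For all $\bt\succeq\bo$,
\begin{align*}
\PP(\bW-\bmu\succeq\bt)&\le
\exp\left(-\frac n{(4m-2)\,m!}\sum_{i=1}^kh\Big(\frac{m!\,t_i}n\Big)\right),\\
\PP(\bW-\bmu\preceq-\bt)&\le\exp\left(-\frac{m!\,\|\bt\|_2^2}{(8m-4)\,n}\right).
\end{align*}
\end{proposition}

\begin{proof}
We use the coupling of \cite{Go,GI}. Choose a window uniformly at
random and rearrange the values in it into the order $\tau_i$. Given
the window, the new permutation has the law of $\pi$ conditioned to
show $\tau_i$ there, so its vector of counts $\bW^i$ satisfies
(\ref{sb}). At most $2m-1$ windows are affected. Each of them loses at
most one pattern and gains at most one, whence
$\|\bW^i-\bW\|_1\le4m-2$. The result follows from Corollary \ref{l1}
and (\ref{h}), the lower tail event being empty unless
$\bt\preceq\bmu$.
\end{proof}

In \cite{GI} the same coupling is used with $K=\sqrt k\,(2m-1)$. When
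the variances are equal, the resulting lower tail exponent in
(\ref{GI}) is exactly $k$ times smaller than the one above. The example
is meant only to show what the coupling alone yields. Since $\pi$ can
be generated from independent variables, each entering $m$ windows,
Finner's inequality \cite{Fi} gives bounds of the same form with better
constants for this particular model.

\end{document}
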